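# Second-Order Accurate Inference for Support Vector Regression under ℓ₁ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The rankscore test for ℓ₁-regularized support vector regression (SVR) is known to be asymptotically exact when the errors are symmetric and homoskedastic. We prove that its size error is $O(1/n)$ and that symmetry is not needed. For a residualized statistic, we bound the size error by $C(d+n\lambda_n^2s)^2/n$ for every sample size $n$, number of controls $d$ and penalty $\lambda_n$, where $s$ is the number of nonzero nuisance coefficients. This bound also covers inference conditional on the penalized fit. Both orders are attained. Without homoskedasticity, an Edgeworth expansion of the rankscore gives a test that estimates no density and has size error $O(1/n)$. The results require sub-Gaussian regressors that satisfy a Cramér-type condition. They include median regression as a special case.

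## 1 Introduction

This paper studies the accuracy of rankscore inference for support vector regression with an ℓ₁ penalty (ℓ₁-SVR). Bai, Ho, Pouliot and Shea (2019, 2021), henceforth BHPS, test a coefficient by correlating its regressor with the dual solution of the restricted fit. Theorem 3.1 of their 2019 paper shows that the statistic is asymptotically standard normal when the dimension is fixed, the penalty is negligible, and the errors are symmetric and homoskedastic. The test needs no bandwidth. The theorem gives no rate.

To our knowledge, the sharp rate is also unknown for the median regression test on which theirs is modeled (Gutenbrunner and Jurečková, 1992; Gutenbrunner et al., 1993). The usual linearization has a remainder of order $n^{-1/4}$. The closest earlier work is Portnoy (2012), who approximates the density of a regression quantile with relative error $n^{-1/2}(\log n)^{3/2}$ in fixed dimension. He notes that error bounds for regression ranks can be improved using his results, but does not carry this out. De Angelis et al. (1993) give Edgeworth expansions for the median regression estimator.

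Faster rates are available for methods that use a bandwidth. Wald intervals have coverage error $n^{-2/3}$, or $n^{-4/5}$ with higher-order differences, up to logarithms (Hall and Sheather, 1988; Portnoy, 2012). Smoothing the loss gives errors near or below $1/n$ when the density has several derivatives (Horowitz, 1998; Whang, 2006).

For penalized quantile regression, Belloni et al. (2015), Bradic and Kolar (2017) and Jacobson et al. (2026) develop score and rankscore methods that are valid to first order. They allow sparse models with more regressors than observations, which we do not.

**Contribution** We sharpen the main theorem of BHPS in three ways.

1. Their test, unchanged, has size error $O(1/n)$. The error density need only be Lipschitz at the two edges of the tube, and it may be asymmetric.
2. A residualized statistic has size error at most $C(d+n\lambda_n^2\|\beta\|_0)^2/n$, with no logarithmic factor. A matching lower bound holds. In fixed dimension, the error is $O(1/n)$ for $\lambda_n=O(n^{-1/2})$ and vanishes for $\lambda_n=o(n^{-1/4})$.
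3. Under heteroskedasticity, we replace their normal limit for the unpenalized score by an expansion with remainder $O(1/n)$. This yields a test of the same accuracy without density estimation.

The proofs avoid linearization. Given a vertex of the linear program, the signs of the residuals outside the tube are independent, and optimality of the vertex is a convex restriction on their weighted sum. The decomposition over vertices is due to Koenker and Bassett (1978). Portnoy (2012) combines it with a small smoothing perturbation, as we do.

We then prove a local limit theorem for the signs by exponential tilting (Daniels, 1954). Katsevich (2025) obtains the same order $d^2/n$ for saddlepoint approximations of densities. The nuisance parameter drops out much as in conditional logistic regression (Cox, 1958), and conditioning on optimality conditions is familiar from Lee et al. (2016).

**Outline** Section 2 gives the model and assumptions. Section 3 states the results on inference. Section 4 shows by example that the rates are sharp. Section 5 concludes, and the appendix contains the proofs.

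## 2 Setup and Notation

Let $(Y_i,X_i,Z_i)\in\mathbb R\times\mathbb R^d\times\mathbb R$, $1\le i\le n$, be i.i.d. with distribution $P$. Write
$$Y_i=X_i'\beta+Z_i\gamma+U_i,\qquad V_i=(X_i',Z_i)'.$$
The first $d_0\le d$ coordinates of $X_i$ are integer valued, and the first equals 1. Put $\mathbb T=[-\pi/2,\pi/2]^{d_0}\times\mathbb R^{d+1-d_0}$.

Bold letters stack observations, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\beta\|_0$ counts nonzero entries. We write $\varphi_\Sigma$ for the $N(0,\Sigma)$ density and $\Phi$ for the standard normal distribution function or measure. Fix the half-width $\epsilon\ge0$ of the tube and constants $K,K'\ge1$.

**Assumption 2.1.** The regressors satisfy

(a) $E\exp\{(v'V)^2/K^2\}\le2$ for every unit vector $v$;

(b) $E\sin^2(v'V)\ge\min\{1,\|v\|^2\}/K$ for every $v\in\mathbb T$.

Part (b) is a Cramér-type condition that allows discrete controls. For fixed $P$, it holds for some $K$ if $E[VV']$ is nonsingular, the support of the integer coordinates generates $\mathbb Z^{d_0}$, and the other coordinates have a density given the integer ones. Indeed, the left side is then continuous, vanishes on $\mathbb T$ only at zero, is nondegenerately quadratic there, and tends to $1/2$ at infinity.

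**Assumption 2.2.** The error has a conditional density $f(\cdot|V)$. Almost surely, for all $|x|\le1/K$,

(a) $P\{U>\epsilon|V\}=P\{U<-\epsilon|V\}=:p(V)\ge1/K$;

(b) $1/K\le f(\epsilon+x|V)+f(-\epsilon+x|V)\le K$;

(c) $|f(\pm\epsilon+x|V)-f(\pm\epsilon|V)|\le K'|x|$.

The equality in (a) replaces symmetry. If $U$ is independent of $V$, it can be arranged by shifting the intercept. If $\epsilon=0$, it is the conditional median restriction. No moments of $U$ are required.

Put $g(V)=f(\epsilon|V)+f(-\epsilon|V)$. Each result uses one of the following two assumptions, in whole or in part.

**Assumption 2.3.** (a) $g(V)/(2p(V))$ is a constant $\kappa$. (b) $p(V)$ is constant.

**Assumption 2.4.** For some functions $\dot f_\pm(V)$ and all $|x|\le1/K$,
$$|f(\pm\epsilon+x|V)-f(\pm\epsilon|V)-\dot f_\pm(V)x|\le K'x^2.$$

Under symmetry, Assumption 2.3 is the homoskedasticity condition of BHPS. Our hypotheses and theirs are not nested. We drop symmetry, but we add Assumption 2.1 and the uniform bounds in Assumption 2.2. We also place the Lipschitz condition at the edges of the tube rather than at its center.

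Let $\rho(x)=\max\{0,|x|-\epsilon\}$. To test $H_0:\gamma=\gamma_0$, minimize
$$Q(b)=\sum_{i=1}^n\rho(Y_i-Z_i\gamma_0-X_i'b)+n\lambda_n\|b\|_1.\tag{1}$$
Let $\hat\beta_n$ be the lexicographically smallest minimizer, with residuals $\hat r_i$. Let $\hat a$ solve the dual problem
$$\max_a\ (\mathbf Y-\mathbf Z\gamma_0)'a-\epsilon\|a\|_1\quad\text{subject to}\quad\|a\|_\infty\le1,\quad\|\mathbf X'a\|_\infty\le n\lambda_n.$$
Complementary slackness gives
$$\hat a_i\in\partial\rho(\hat r_i),\qquad\mathbf X'\hat a\in n\lambda_n\,\partial\|\hat\beta_n\|_1.\tag{2}$$
In particular, $\hat a_i=\operatorname{sgn}\hat r_i$ on $\hat O=\{i:|\hat r_i|>\epsilon\}$. A statistic is set to zero whenever it is undefined.

## 3 Inference

The score and the statistic of BHPS are
$$S_n=n^{-1/2}\mathbf Z'\hat a,\qquad T_n=S_n/D_n,\qquad D_n^2=n^{-1}\mathbf Z'\mathbf M\mathbf Z\,\hat p_n,$$
where $\mathbf M=I-\mathbf X(\mathbf X'\mathbf X)^{-1}\mathbf X'$ and $\hat p_n=n^{-1}\#\{i:|\hat r_i|\ge\epsilon\}$. Their test rejects when $|T_n|>z_{1-\alpha/2}$. Define
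$$\tilde Z=Z-E[gZX']E[gXX']^{-1}X,\qquad\sigma^2=2E[p\tilde Z^2],\qquad D^2=2E[p]\min_bE(Z-X'b)^2.$$

Our first main result refines both limits in their theorem.

**Theorem 3.1.** *Suppose a fixed $P$ satisfies Assumptions 2.1–2.2 and $H_0$. Suppose also that either*

*(i) Assumption 2.3 holds and $\lambda_n=O(1/n)$, or*

*(ii) Assumption 2.4 holds and $\lambda_n=0$.*

*Then there are odd functions $e_n$, bounded in $L^1(\mathbb R)$, such that uniformly over intervals $I$,*
$$P\{S_n\in I\}=\int_I\big(\varphi_{\sigma^2}(z)+n^{-1/2}e_n(z)\big)\,dz+O(1/n).\tag{3}$$
*An expansion of the same form holds for $T_n$, with variance $\sigma^2/D^2$. In case (i) we have $\sigma=D$, and hence*
$$\sup_{0<\alpha<1}\big|P\{|T_n|>z_{1-\alpha/2}\}-\alpha\big|=O(1/n).$$

**Remark 3.1.** Some condition like Assumption 2.1(b) is necessary for (3). If $X=1$, $\lambda_n=0$ and $Z$ is binary, then $\mathbf Z'\hat a$ is an integer. The law of $S_n$ then has atoms of order at least $n^{-1/2}$. ■

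In case (ii), $\sigma$ depends on the conditional density, but it need not be estimated through that density. Form $N\ge2$ disjoint blocks of $\lfloor n/N\rfloor$ observations and compute the unpenalized score in each. Apply the two-sided one-sample $t$-test, with $N-1$ degrees of freedom, to these scores.

**Corollary 3.1.** *Under the conditions of Theorem 3.1(ii), this test rejects with probability $\alpha+O(N^3/n)$. If instead $\gamma_0=\gamma-\theta/\sqrt n$ and $N$ is fixed, its statistic converges to a noncentral $t_{N-1}$ law with noncentrality $\theta E[g\tilde Z^2]/\sigma$. This is also the mean of the normal limit of the infeasible statistic $S_n/\sigma$.*

The block $t$-test is classical; see Ibragimov and Müller (2010). The passage from an expansion to its size error follows He and Lam (2021, Theorem 1). The new input is (3). Under symmetry, sign changes across blocks would give an exact test (compare Canay et al., 2017), so the corollary matters mainly for asymmetric errors.

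**Remark 3.2.** BHPS assume $\lambda_n\to0$. Their linear programs write $\lambda_n$ for our $n\lambda_n$, and in that scaling case (i) covers their condition. In the scaling of their equation (2), which is ours, $\lambda_n\to0$ does not suffice. Take $X=1$, $\beta>0$ and $Z\sim N(1,1)$ independent of $U$. Then $\mathbf Z'\hat a=n\lambda_n+O_P(\sqrt n)$, so $T_n$ diverges if $\sqrt n\lambda_n\to\infty$. ■

To allow larger penalties and many controls, regress $Z_i$ on $X_i$ by least squares within $\hat O$. Denote the residuals by $\check Z_i$, and put
$$T_n^*=\hat\tau^{-1}\sum_{i\in\hat O}\check Z_i\hat a_i,\qquad\hat\tau^2=\sum_{i\in\hat O}\check Z_i^2.$$
Let $\mathcal G$ be the σ-field generated by $V_1,\dots,V_n$, $\hat\beta_n$ and $\hat O$. Define
$$m=d+n\lambda_n^2\|\beta\|_0+n(\gamma-\gamma_0)^2.$$
Our second main result holds in finite samples.

**Theorem 3.2.** *Suppose $P$ satisfies Assumptions 2.1, 2.2 and 2.3(a). There is a constant $C$, depending only on $K$ and $K'$, such that the following bounds hold for all $n$, $d$, $\epsilon$ and $\lambda_n$.*

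*(a) Under $H_0$, for every $\alpha\in(0,1)$ and every event $H\in\mathcal G$,*
$$\big|P(\{|T_n^*|>z_{1-\alpha/2}\}\cap H)-\alpha P(H)\big|\le C\,\frac{(d+n\lambda_n^2\|\beta\|_0)^2}{n}.$$

*(b) For every $\gamma_0$,*
$$\sup_x\big|P\{T_n^*\le x\}-E\,\Phi\big(x-\kappa\hat\tau(\gamma-\gamma_0)\big)\big|\le Cm/\sqrt n.$$

*Moreover, $\hat\tau^2/n-\min_bE[2p(Z-X'b)^2]\to0$ in probability whenever $m^2/n\to0$.*

Taking $H$ to be the whole sample space bounds the size error. Other choices justify testing after inspecting, for example, which controls the fit (1) has selected.

Under both parts of Assumption 2.3, $\kappa\sigma=E[g\tilde Z^2]/\sigma$. Part (b) then shows that $T_n^*$ has the same local power as the unpenalized BHPS test.

**Remark 3.3.** The set of values $\gamma_0$ that a test does not reject is a confidence region. Its coverage error equals the size error at the true $\gamma$, so each size bound above is also a coverage bound. ■

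## 4 Examples

We examine the size error analytically in two median regression models.

**Theorem 4.1.** *Let $\epsilon=0$, let $H_0$ hold, fix $\alpha\in(0,1)$, and put $x=z_{1-\alpha/2}$.*

*(a) Let $X=1$ and $\lambda_n=0$, and let $Z$ and $U$ be independent standard normal variables. For even $n$,*
$$P\{|T_n|>x\}=\alpha+\frac{x(5-x^2)\varphi_1(x)}{2n}+O(n^{-2}).$$

*(b) There are distributions $P_d$ with $\|\beta\|_0=d$, satisfying Assumptions 2.1–2.3 with common constants, that have the following property. Whenever $d\to\infty$ and $m^2/n\to0$, for all large $n$,*
$$P_d\{|T_n^*|>x\}\ge\alpha+\frac{(d+n\lambda_n^2\|\beta\|_0)^2}{n}.$$

Thus the order $1/n$ in Theorem 3.1 cannot be reduced. Neither can the dimension term or the penalty term in Theorem 3.2(a).

## 5 Conclusion

The ℓ₁-SVR rankscore test has the $1/n$ size error usually associated with two-sided tests based on smooth statistics. After residualization, its worst-case error has order $(d+n\lambda_n^2\|\beta\|_0)^2/n$. Our results do not cover a discrete or vector-valued tested regressor. Under general heteroskedasticity, they require fixed dimension and no penalty.

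## Appendix A Proofs

Positive constants $c,C$ may change from line to line. In Section A.5 they depend on $K$ alone, and not on $K'$.

We assume $n\ge n_0$ and $m\le c_*\sqrt n$, where $n_0$ and $c_*$ are chosen after the other constants. The bounds of Theorem 3.2 are trivial otherwise. Put $L=K_1(m+\log n)$ for a large constant $K_1$. Then $L/\sqrt n$ may be taken as small as needed.

*Errors.* Let $c_0=1/(2K^2)$ and
$$p_+(x|V)=P\{U>\epsilon+x|V\},\qquad p_-(x|V)=P\{U<-\epsilon+x|V\}.$$
Both are at least $1/(2K)$ for $|x|\le c_0$. Define $\ell(x|V)=\frac12\log(p_+/p_-)$ for such $x$, and $\ell=0$ otherwise. Assumption 2.2(a)–(b) gives $|\ell(x|V)|\le C|x|$. Part (c) gives, with constants that also depend on $K'$,
$$\ell(x|V)=-\frac{g}{2p}x+O(x^2),\qquad p_++p_-=2p+\{f(-\epsilon|V)-f(\epsilon|V)\}x+O(x^2).\tag{4}$$

*Regressors.* For the constant $K_2$ of Lemma A.2, consider the bound
$$\max_i\|V_i\|^2\le K_2(d+\log n).\tag{5}$$
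Call $O\subset\{1,\dots,n\}$ *regular* if
$$\sum_{i\in O}(v'V_i)^4\le K_2n\|v\|^4,\qquad\sum_{i\in O}\sin^2(v'V_i)\ge\frac n{K_2}\min\{1,\|v\|^2\}.\tag{6}$$
The first inequality is required for all $v$, and the second for $v\in\mathbb T$ with $\|v\|\le e^{2\sqrt n}$. For regular $O$, the eigenvalues of $\sum_OV_iV_i'$ lie in $[cn,Cn]$.

We use the following covariance bound (Vershynin, 2012, Remark 5.40). For i.i.d. vectors $\xi_i\in\mathbb R^{d+1}$ with bounded sub-Gaussian norm, and $d+x\le n$,
$$P\Big\{\Big\|n^{-1}\sum_i\xi_i\xi_i'-E\xi\xi'\Big\|>C\sqrt{(d+x)/n}\Big\}\le2e^{-x}.\tag{7}$$

*Vertices.* A *label* $\omega$ consists of a set $B$ of observations, values $\epsilon_i\in\{\epsilon,-\epsilon\}$ for $i\in B$, and a set $J\subset\{1,\dots,d\}$ with $|B|+|J|=d$. If $\lambda_n=0$, we require $J=\emptyset$. The label is *admissible* if the linear system
$$Y_i-Z_i\gamma_0-X_i'b=\epsilon_i\quad(i\in B),\qquad b_j=0\quad(j\in J)$$
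is nonsingular. Denote its solution by $b_\omega$, and put $v_\omega=(b_\omega-\beta,\gamma_0-\gamma)$.

The residuals at $b_\omega$ are $U_i-V_i'v_\omega$. Let $O_\omega$ index those that exceed $\epsilon$ in absolute value, and let $s_i$ be their signs. Define
$$y_\omega=\sum_{O_\omega}V_is_i,\qquad\Gamma_\omega=\sum_{O_\omega}V_iV_i',\qquad\mu_\omega=\sum_{O_\omega}V_i\,\ell(V_i'v_\omega|V_i).$$
Let $\mathcal G_\omega$ be generated by the regressors, $(U_i)_{i\in B}$ and $O_\omega$. Let $G_\omega\in\mathcal G_\omega$ be the event that $\omega$ is admissible, (5) holds, $O_\omega$ is regular, and $n\|v_\omega\|^2\le L$. On $G_\omega$,
$$\max_i|V_i'v_\omega|\le CL/\sqrt n\le c_0.\tag{8}$$

Given $\mathcal G_\omega$, the first $d_0$ coordinates of $y_\omega$ lie in a known coset of $2\mathbb Z^{d_0}$. Let $\nu_\omega$ be $2^{d_0}$ times counting measure on that coset, times Lebesgue measure in the other coordinates.

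We write $y=(u,w)\in\mathbb R^d\times\mathbb R$, and also use $\nu_\omega$ for the factor of this measure in $u$. With the blocks of $\Gamma=\Gamma_\omega$, put
$$T_\omega(y)=\frac{w-\Gamma_{ZX}\Gamma_{XX}^{-1}u}{(\Gamma_{ZZ}-\Gamma_{ZX}\Gamma_{XX}^{-1}\Gamma_{XZ})^{1/2}}.$$

By Lemma A.4, $\hat\beta_n$ has a unique label $\hat\omega$, and $\hat\omega=\omega$ exactly when the $u$-part of $y_\omega$ lies in a convex set $A_\omega$. Put
$$\hat y=y_{\hat\omega},\qquad\hat v=v_{\hat\omega},\qquad R=n\|\hat v\|^2+\|\hat y\|^2/n,\qquad A_\omega^\circ=A_\omega\cap\{\|u\|^2\le nL\}.$$
Then $T_n^*=T_{\hat\omega}(\hat y)$. All the proofs rest on Lemma A.5, which states that for $\mathcal G_\omega$-measurable convex sets $E_\omega$,
$$P\{\hat y\in E_{\hat\omega}\}=\sum_\omega E\Big[1_{G_\omega}\int_{E_\omega\cap(A^\circ_\omega\times\mathbb R)}\varphi_{\Gamma_\omega}(y-\mu_\omega)\,\nu_\omega(dy)\Big]+O(m^2/n).\tag{9}$$

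### A.1 Proof of Theorem 3.1

Here constants may depend on $P$, $\epsilon$ and $\sup_nn\lambda_n$. We have $m=O(1)$ and $L\asymp\log n$. We treat $T_n$. For $S_n$, replace $D_n$ and $D$ by 1.

*Step 1: an approximate density.* On $\{\hat\omega=\omega\}$, the coordinates of (2) outside $J$ determine $\hat a_B$ as an affine function $a_B(u)$. Hence $\mathbf Z'\hat a=w+\mathbf Z_B'a_B(u)$. Also $n\hat p_n=|O_\omega|+|B|$, so $D_n$ is determined by $\mathcal G_\omega$. Thus $\{T_n\in I\}$ is a convex restriction on $y_\omega$, and (9) applies.

Put $\Lambda=1+\sum_B\|V_i\|$. On $G_\omega$, every $u\in A_\omega$ satisfies $\|u\|+|\mathbf Z_B'a_B(u)|\le C\Lambda=O(\sqrt{\log n})$. Therefore $A_\omega^\circ=A_\omega$. For large $n$, $G_\omega$ is empty unless $\beta_J=0$.

By exchangeability, take $B=\{1,\dots,k\}$ with $k=d-|J|$. Change variables from $U_B$ to $t=\sqrt n(b_\omega-\beta)$, and from $w$ to the value $z$ of $T_n$. This gives $P\{T_n\in I\}=\int_If_n+O(1/n)$, where
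$$\begin{aligned}f_n(z)=\sum_{J,(\epsilon_i)}\binom nkn^{-(k+d)/2}\int_{t_J=0,\ \|t\|^2\le L}E\Big[&1_{G_\omega}|\det\mathbf X_{B,J^c}|\prod_{i\le k}f\Big(\epsilon_i+\frac{X_i't}{\sqrt n}\Big|V_i\Big)\\&\times\int_{A_\omega}h(z;\Xi,\xi)\,\nu_\omega(du)\Big]dt.\end{aligned}\tag{10}$$
The expectation is over $V_B$ and the i.i.d. observations $i>k$, with $b_\omega=\beta+t/\sqrt n$ held fixed. The remaining notation is
$$\Xi=\Big(\frac{\Gamma_\omega}n,\frac{\mathbf V'\mathbf V}n,\hat p_n\Big),\qquad\xi=\frac{\mu_\omega-(u,-\mathbf Z_B'a_B(u))}{\sqrt n},$$
$$h(z;\Xi,\xi)=D_n\,\varphi_{\Gamma_\omega/n}\big((0,zD_n)-\xi\big),$$
where $D_n$ is regarded as a function of $\Xi$. The factor before the integral in (10) is at most $n^{-|J|/2}$.

*Step 2: Taylor expansion.* Put
$$\Gamma_0=2E[pVV'],\quad\Psi=E[gVX'],\quad\Xi_0=(\Gamma_0,E[VV'],2E[p]),\quad\Delta=(\Xi-\Xi_0,\ \xi+\Psi t).$$
Fix $t$, and condition on values of $V_B$ that satisfy the bound in (5). Let $\Pi$ denote a polynomial in $\|t\|$ and $\Lambda$ that does not depend on $n$.

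By (4) and the moment inequality for sums of independent variables, for each $j\ge2$,
$$E\Big[\sup_{u\in A_\omega}\|\Delta\|^j\,\Big|\,V_B\Big]\le n^{-j/2}\Pi.$$
Write $h_0(z,t)$ and $\nabla h_0(z,t)$ for $h$ and its gradient in $(\Xi,\xi)$, evaluated at $(\Xi_0,-\Psi t)$. Since $E[gXX']$ is nonsingular, for $\|\Delta\|\le c$ we have
$$h=h_0+\nabla h_0\cdot\Delta+O\big(e^{-c(z^2+\|t\|^2)}\|\Delta\|^2\big).\tag{11}$$
Both $h_0$ and $\nabla h_0$ are $O(e^{-c(z^2+\|t\|^2)})$.

By Lemma A.2 and the moment bound, the event that $G_\omega$ fails or $\sup_u\|\Delta\|>c$ has conditional probability $O(n^{-3})$ for admissible labels. On $G_\omega$ we have $\int h\,dz\le C$, and always $\nu_\omega(A_\omega)\le C\Lambda^d$. Also $\|t\|$ and $\Lambda$ are $O(\sqrt{\log n})$.

We may therefore replace $1_{G_\omega}h$ in (10) by $h_0+\nabla h_0\cdot\Delta$, keeping only the restriction on $V_B$. The error is $O(1/n)$ in $L^1(dz)$. The retained restriction does not depend on $t$.

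To this accuracy, terms with $|J|\ge2$ vanish. In terms with $|J|=1$, only $h_0$ remains.

*Step 3: terms with $J=\emptyset$.* Let $\Delta_1=(\Xi-\Xi_0,\ \mu_\omega/\sqrt n+\Psi t)$, the part of $\Delta$ that does not involve $u$. We claim that, up to $O(e^{-cn})$,
$$E[\nu_\omega(A_\omega)(1,\Delta_1)\mid V_B]=\bar\nu\cdot(1,E[\Delta_1\mid V_B]),\tag{12}$$
where $\bar\nu$ does not depend on $t$. We also claim that the law of the coset carrying $\nu_\omega$ does not depend on $t$, up to the same error.

By Lemma A.4, $A_\omega$ is a half-open parallelepiped, and $t$ affects it only by a translation. If its edges belong to a closed subgroup of $\mathbb R^d$, then every translate meets that subgroup in a fundamental domain for the lattice generated by the edges. All these intersections have the same Haar measure.

If $\epsilon=0$, the edges are $2X_i\in2\mathbb Z^{d_0}\times\mathbb R^{d-d_0}$. So $\nu_\omega(A_\omega)$ depends on neither $t$ nor the coset. Moreover $O_\omega=B^c$, so the coset does not depend on $t$. Both claims follow.

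If $\epsilon>0$, the coset is the endpoint of a random walk on $(\mathbb Z/2)^{d_0}$. Its $i$th step is the vector of integer coordinates of $V_i1\{i\in O_\omega\}$, reduced modulo 2. By Assumption 2.2, the step law gives mass at least $c$ to zero and to every class in the support of those coordinates, uniformly in $t$.

These classes generate the group. Otherwise some nonzero $v\in\{0,\pi/2\}^{d_0}\times\{0\}$ would violate Assumption 2.1(b). The coset is therefore uniform up to $O(e^{-cn})$, even given any one observation.

Now $\Delta_1$ is a constant plus a sum of functions of single observations. Hence (12) holds with $\bar\nu$ equal to the average of $\nu_\omega(A_\omega)$ over cosets. This average is the Haar measure of $A_\omega$ in $\mathbb Z^{d_0}\times\mathbb R^{d-d_0}$, a group that contains the edges $X_i$. It does not depend on $t$, which proves the claims.

By (4), there is a linear map $\Xi_1$ such that
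$$E[\Xi-\Xi_0|V_B]=n^{-1/2}\Xi_1t+O(\Pi/n),\qquad E[\mu_\omega/\sqrt n+\Psi t]=O(\Pi/\sqrt n).$$
The product of densities in (10) differs from its value at $t=0$ by $O(\Pi/\sqrt n)$. Collecting terms gives, in $L^1(dz)$,
$$\begin{aligned}f_n(z)={}&\int_{\|t\|^2\le L}\Big[c_nh_0+n^{-1/2}\big\{c_n\nabla_\Xi h_0\cdot\Xi_1t+a_n(t)h_0+\nabla_\xi h_0\cdot b_n(t)\big\}\Big]dt\\&+n^{-1/2}\sum_j\int_{t_j=0,\ \|t\|^2\le L}a_{nj}(t)h_0\,dt+O(1/n).\end{aligned}\tag{13}$$
The constants $c_n$ are bounded. The functions $a_n,b_n,a_{nj}$ do not depend on $z$ and are bounded by a fixed polynomial in $\|t\|$.

*Step 4: parity.* If $(\eta_X,\eta_Z)\sim N(0,\Gamma_0)$, then $\eta_Z-E[gZX']E[gXX']^{-1}\eta_X$ has variance $\sigma^2$. Consequently $\int_{\mathbb R^d}h_0\,dt$ is a constant multiple of $\varphi_{\sigma^2/D^2}(z)$. For large $K_1$, restricting to $\|t\|^2\le L$ costs $O(1/n)$.

We have $h(-z;\Xi,-\xi)=h(z;\Xi,\xi)$. Under $(z,t)\mapsto(-z,-t)$, therefore, $h_0$ and $\nabla_\Xi h_0$ are even and $\nabla_\xi h_0$ is odd. In particular, the term containing $\Xi_1t$ integrates to an odd function of $z$.

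In case (i), $\Psi t=\kappa\Gamma_0(t,0)$. The Gaussian exponent in $h_0$ then has no cross term between $z$ and $t$. Thus $h_0$ is $\varphi_{\sigma^2/D^2}(z)$ times a function of $t$, and $\nabla_\xi h_0$ is $h_0$ times a linear function of $(z,t)$. The other terms of order $n^{-1/2}$ in (13) integrate to $(c_n'+c_n''z)\varphi_{\sigma^2/D^2}(z)$, with bounded coefficients.

In case (ii), there are no terms with $J\ne\emptyset$. Assumption 2.4 lets us take $a_n$ linear in $t$. It also gives
$$(p_++p_-)\ell(x|V)=-gx+k(V)x^2+O(|x|^3)$$
for a bounded function $k$. So $E[\mu_\omega/\sqrt n+\Psi t]$ contributes a quadratic form to each coordinate of $b_n$. Since $\lambda_n=0$, neither $A_\omega$ nor $a_B$ depends on $t$. By Step 3, the term $(u,-\mathbf Z_B'a_B(u))$ contributes a constant to $b_n$. Thus $b_n$ is even, and every term of order $n^{-1/2}$ integrates to an odd function of $z$.

In both cases,
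$$f_n=C_n\varphi_{\sigma^2/D^2}+n^{-1/2}e_n+O(1/n)\quad\text{in }L^1,$$
with $e_n$ odd and bounded in $L^1$. Taking $I=\mathbb R$ gives $C_n=1+O(1/n)$. Finally, $e_n$ integrates to zero over symmetric intervals, and $\sigma=D$ when $p$ and $g$ are constant. ■

### A.2 Proof of Corollary 3.1

We may assume $N^3\le n$. Let $n'=\lfloor n/N\rfloor$. The acceptance region in $\mathbb R^N$ is symmetric about zero and is defined by a quadratic inequality. Each coordinate section is thus a union of at most two intervals.

Replace the laws of the block scores, one at a time, by the signed measure in (3). The total error is at most
$$C(N/n')(1+C/\sqrt{n'})^N=O(N/n').$$
Expand the resulting product measure. The Gaussian term gives exactly $1-\alpha$. Terms with one factor $e_{n'}$ vanish by symmetry, and the rest total $O(N^2/n')=O(N^3/n)$.

For power, put
$$F(v)=\sum_i\{\rho(U_i-V_i'v)-\rho(U_i)\},\qquad\eta_n=n^{-1/2}\sum_iV_i\rho'(U_i).$$
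For fixed $v$, the mean of $F(v/\sqrt n)+\eta_n'v$ tends to $v'E[gVV']v/2$ and its variance tends to zero. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991).

Minimizing over the first $d$ coordinates therefore gives a convex function of the last coordinate $x$. Up to a term free of $x$, it equals
$$-x\tilde\eta_n+x^2E[g\tilde Z^2]/2+o_P(1),\qquad\tilde\eta_n=n^{-1/2}\sum_i\tilde Z_i\rho'(U_i).$$
By (2), $-S_n$ is a subgradient of this function at $x=-\theta$. Bounding it by difference quotients gives $S_n=\tilde\eta_n+\theta E[g\tilde Z^2]+o_P(1)$, where $\tilde\eta_n$ converges in law to $N(0,\sigma^2)$. Apply this to each of the independent blocks, with $\theta/\sqrt N$ in place of $\theta$. ■

### A.3 Proof of Theorem 3.2

Under the Gaussian density in (9), the conditional law of $T_\omega(y)$ given $u$ is $N(T_\omega(\mu_\omega),1)$. On $\{\hat\omega=\omega\}$, the event $H$ agrees with an event $H_\omega\in\mathcal G_\omega$.

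Apply (9) with $E_\omega=\{T_\omega\in I\}$ on $H_\omega$ and $E_\omega=\emptyset$ otherwise. Apply it again with $E_\omega=\mathbb R^{d+1}$ when $1_{H_\omega}\Phi(I-T_\omega(\mu_\omega))>x$ and $E_\omega=\emptyset$ otherwise, and integrate over $x\in[0,1]$. The two Gaussian expressions coincide. Hence
$$P(\{T_n^*\in I\}\cap H)=E[1_H\Phi(I-\hat\mu)]+O(m^2/n),\qquad\hat\mu=\hat\tau^{-1}\sum_{\hat O}\check Z_i\,\ell(V_i'\hat v|V_i).\tag{14}$$
The constant in (14) depends only on $K$.

The residuals $\check Z_i$ are orthogonal to $X_i$ on $\hat O$. By (4), Assumption 2.3(a), Cauchy–Schwarz and (6), on $G_{\hat\omega}$,
$$|\hat\mu-\kappa\hat\tau(\gamma-\gamma_0)|\le C\Big(\sum_{\hat O}(V_i'\hat v)^4\Big)^{1/2}\le C\min\{R,L\}/\sqrt n.$$
By Lemmas A.1 and A.2, $G_{\hat\omega}$ has probability $1-O(n^{-4})$, and $E\min\{R,L\}^2\le Cm^2$. Part (b) follows because $\Phi$ is Lipschitz. Part (a) follows from
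$$|\Phi([-x,x]-\mu)-\Phi([-x,x])|\le\mu^2.$$

For the last assertion, let $\delta_n=CL/\sqrt n\to0$. By (8), with probability tending to one, $\hat O$ lies between $\{i:|U_i|>\epsilon+\delta_n\}$ and $\{i:|U_i|>\epsilon-\delta_n\}$. Applying (7) to both sets gives
$$\|\Gamma_{\hat\omega}/n-2E[pVV']\|=o_P(1).\tag{15}$$
Taking Schur complements finishes the proof. ■

### A.4 Proof of Theorem 4.1

(a) Here $\hat p_n=1$, and $\hat a$ is a balanced sign vector independent of $\mathbf Z$. So $T_n/\sqrt n$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. The density of $T_n$ is proportional to $(1-z^2/n)^{(n-4)/2}$. On compact sets it equals
$$\varphi_1(z)\{1+(2z^2-z^4/4-5/4)/n+O(n^{-2})\}.$$
Integrate over $[-x,x]$.

(b) Let $Z$ be uniform on $[-1,1]$, and let $G\sim N(0,I_{d-1})$ be independent of it. Put $X=(1,\sqrt{2+Z}\,G')'$ and $\beta=(1,\dots,1)'$. Assumption 2.1(a) is immediate. Conditioning on $Z$ gives
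$$E\sin^2(v'V)\ge\tfrac14(1-e^{-2\|v_G\|^2})+\tfrac14E\sin^2(v_1+v_ZZ).$$
This verifies Assumption 2.1(b), with $d_0=1$, uniformly in $d$.

For $a\ge1$, define $\ell_a$ by $\ell_a(0)=0$ and
$$\ell_a'(y)=-1+\max\{-\tfrac12,\min\{\tfrac12,2ay\}\}.$$
Let $U$ be independent of $V$, with $P\{U>y\}=(1+\tanh\ell_a(y))/2$. Assumptions 2.2 and 2.3 hold with $K$ independent of $a$; only $K'$ depends on $a$. Near zero, $\ell(y)=-y+ay^2$. Below, $c$ and $C$ do not depend on $a$.

Write $\hat b=\hat\beta_n-\beta$, and let $\hat b_G$ omit its first coordinate. We first show that
$$P\{\|\hat b_G\|^2\ge cm/n\}\to1.\tag{16}$$
For $\|b\|<1$,
$$Q(\beta+b)-Q(\beta)=-\zeta'b+\sum_ir_i(b),$$
where
$$\zeta=\sum_iX_i\operatorname{sgn}U_i-n\lambda_n\mathbf 1,\qquad r_i(b)=|U_i-X_i'b|-|U_i|+X_i'b\operatorname{sgn}U_i\ge0.$$
The squared norm of the sum in $\zeta$ has mean $n(2d-1)$ and variance $O(nd^2+n^2d)$. Its inner product with $n\lambda_n\mathbf 1$ is $O_P(nm/\sqrt d)$. Hence $nm/2\le\|\zeta\|^2\le3nm$ with probability tending to one. Also $\zeta_1=O_P(\sqrt{nm/d})$.

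Let $r=c_1\sqrt{m/n}$ and $\delta_n=CL/\sqrt n\to0$. Under (5), for $\|b\|\le r$, the term $r_i(b)$ vanishes unless $|U_i|\le\delta_n$. It is 2-Lipschitz in $X_i'b$ and has mean at most $C\|b\|^2$. Symmetrization and contraction, applied to $r_i(b)1\{|U_i|\le\delta_n\}$, give
$$\sup_{\|b\|\le r}\sum_ir_i(b)\le Cnr^2+O_P\big(r\sqrt{nd\delta_n}\big).$$
For small $c_1$, the choice $b=r\zeta/\|\zeta\|$ therefore lowers $Q$ by at least $cm$, with probability tending to one. The minimizer does at least as well, so $\zeta'\hat b\ge cm$. Lemma A.1 gives $\|\hat b\|=O_P(\sqrt{m/n})$, so $\zeta_1\hat b_1=o_P(m)$. Now (16) follows from Cauchy–Schwarz.

Next, $E[ZX]=0$ and $E[ZXX']=\frac13\operatorname{diag}(0,I_{d-1})$. By (15), the least squares coefficient defining $\check Z_i$ has norm $o_P(1)$. Apply (7) to $\sqrt{\max\{\pm Z_i,0\}}\,X_i$. Use the first bound in (6), for the full sample, to control that coefficient and the at most $d$ omitted observations. This gives
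$$\sum_{\hat O}\check Z_i(X_i'\hat b)^2=\tfrac n3\|\hat b_G\|^2+o_P(m).$$
By (8), with probability tending to one, $\hat\mu$ equals $a/\hat\tau$ times this sum. Since $\hat\tau\le\sqrt n$, (16) gives $\hat\mu\ge cam/\sqrt n$ with probability tending to one.

A two-sided normal test with shift $\mu$ rejects with probability at least $\alpha+c_\alpha\min\{1,\mu^2\}$. By (14), for all large $n$,
$$P_d\{|T_n^*|>x\}\ge\alpha+(c\,c_\alpha a^2-C)m^2/n.$$
Choose $a$ large. ■

### A.5 Auxiliary Lemmas

**Lemma A.1.** *For $0\le x\le4\log n$, with probability at least $1-2e^{-x}$, the minimizers of $Q$ form a bounded set and $R\le C(m+x)$. In particular, $P\{R>L\}\le2n^{-4}$ and $E\min\{R^2,n\}\le Cm^2$.*

PROOF. Let $F$ be as in Section A.2. The convex function $y\mapsto E[\rho(U-y)-\rho(U)|V]$ has derivative $p_--p_+$. This derivative vanishes at zero, is bounded by one in absolute value, and has slope in $[1/K,K]$ for $|y|\le1/K$. The function therefore lies between $c\min\{1,y^2\}$ and $Cy^2$. By Assumption 2.1,
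$$cn\|v\|^2\le EF(v)\le Cn\|v\|^2\qquad(\|v\|\le1).$$

The increments of $F-EF$ have sub-Gaussian norm at most $C\sqrt n\|v-v'\|$. Let $r=A\sqrt{(m+x)/n}$ for a large constant $A$. Dudley's tail bound on a Euclidean ball (Vershynin, 2018, Theorem 8.1.6) gives, with probability at least $1-2e^{-x}$,
$$\sup_{\|v\|\le3r}|F-EF|\le Cr\sqrt{n(d+x)}\le Cnr^2/A.$$

We have $|\gamma-\gamma_0|\le r/A$. On the sphere $\|b-\beta\|=r$, the penalty falls below its value at $\beta$ by at most $n\lambda_n\sqrt{\|\beta\|_0}\,r\le nr^2/A$. Thus $Q(b)-Q(\beta)\ge nr^2(c-C/A)>0$ on that sphere. By convexity, all minimizers lie inside it, and $\|\hat v\|\le2r$.

Since $0\in\partial\rho(y)$ for $|y|\le\epsilon$, the vector $-\hat y$ is a subgradient of $F$ at $\hat v$. Hence $r\|\hat y\|\le2\sup_{\|v\|\le3r}|F|\le Cnr^2$. This proves the tail bound, and integrating it gives the moment bound. ■

**Lemma A.2.** *Let $O_*=\{i>d:|U_i|>\epsilon+c_0\}$. For some $K_2$, with probability $1-O(n^{-4})$, (5) holds and every $O\supset O_*$ is regular.*

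PROOF. Take a $1/2$-net of the unit sphere with at most $5^{d+1}$ points. A union bound gives (5).

For $v$ in the net, put $\xi_i=v'V_i$ and $a=1/(2K^2)$. Then
$$E\exp\big(an^{-1/2}\xi_i^4\,1\{|\xi_i|\le n^{1/4}\}\big)\le1+an^{-1/2}E[\xi_i^4e^{a\xi_i^2}]\le1+Cn^{-1/2}.$$
For a large constant $C'$, it follows that $P\{\sum_i\xi_i^4>C'n\}\le e^{-\sqrt n}+2ne^{-\sqrt n/K^2}$. Since $d\le c_*\sqrt n$, we can take a union bound over the net. The map $v\mapsto(\sum_i(v'V_i)^4)^{1/4}$ is a seminorm, so the first inequality in (6) follows for the full sample, and hence for every subset.

Next, $P\{|U|>\epsilon+c_0|V\}\ge1/K$. Assumption 2.1(b) and (7) give $\sum_{O_*}V_iV_i'\ge cnI$ with probability $1-O(n^{-4})$. Because $\sin^2y\ge y^2-y^4/3$, the second inequality in (6) holds for $\|v\|\le c_1$, where $c_1$ is a small constant.

For each $v\in\mathbb T$ with $\|v\|\ge c_1$, Hoeffding's inequality gives $\sum_{O_*}\sin^2(v'V_i)\ge cn$ except with probability $e^{-cn}$. This sum is $Cn$-Lipschitz in $v$, by the first inequality in (6). A $1/n$-net of the required range has at most $(3ne^{2\sqrt n})^{d+1}\le e^{Cc_*n}$ points. For small $c_*$, a union bound finishes the proof. ■

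**Lemma A.3.** *Fix the vectors $V_i$ and a regular set $O$. Let $s_i$, $i\in O$, be independent signs with $P\{s_i=\pm1\}\propto e^{\pm\ell_i}$, where $|\ell_i|\le C|V_i'v_0|$ and $n\|v_0\|^2\le L$. Put*
$$S=\sum_OV_is_i,\qquad\Gamma=\sum_OV_iV_i',\qquad\mu=\sum_OV_i\ell_i,$$
*and define $\nu$ as above. There is a probability density $q$ with respect to $\nu$ such that:*

*(a) for every bounded convex Borel set $E$,*
$$\Big|P\{S\in E\}-\int_Eq\,d\nu\Big|\le e^{-n}+2ne^{-\sqrt n}(C/n)^{(d+1)/2}\operatorname{vol}(E+[-2,2]^{d+1});$$

*(b) for $y$ in the support of $\nu$ with $\|y\|^2\le CnL$,*
$$q(y)=\varphi_\Gamma(y-\mu)(1+O(\delta)),\qquad\delta=(d+n\|v_0\|^2+\|y\|^2/n)^2/n.$$

PROOF. Let $\eta=e^{-\sqrt n}$. Add independent noise $\eta\zeta$, with $\zeta$ standard normal, to the last $d+1-d_0$ coordinates of $S$. Let $q$ be the density of the result. A subscript $\mathrm c$ denotes these coordinates.

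We begin with (b). Put $a=\Gamma^{-1}(y-\mu)$ and $\tilde\ell_i=\ell_i+V_i'a$, so that $\sum_OV_i\tilde\ell_i=y$. By (6),
$$\|a\|\le C(\|v_0\|+\|y\|/n),\qquad\sum_O(\ell_i^4+\tilde\ell_i^4)\le C\delta.$$
As $\delta\le CL^2/n$ is small, all $|\ell_i|$ and $|\tilde\ell_i|$ are at most $1/2$.

Let $\tilde q$ be the exponential tilt of $q$ by $a$. Using $\log\cosh x=x^2/2+O(x^4)$,
$$\frac{q(y)}{\tilde q(y)}=e^{-a'y+\eta^2\|a_{\mathrm c}\|^2/2}\prod_O\frac{\cosh\tilde\ell_i}{\cosh\ell_i}=\exp\Big\{-\tfrac12(y-\mu)'\Gamma^{-1}(y-\mu)+O(\delta)\Big\}.$$
It remains to show $\tilde q(y)=\varphi_\Gamma(0)(1+O(\delta))$. With $\theta_i=v'V_i$, Fourier inversion gives
$$\tilde q(y)=(2\pi)^{-d-1}\int_{\mathbb T}e^{\mathrm i\eta^2a_{\mathrm c}'v_{\mathrm c}-\eta^2\|v_{\mathrm c}\|^2/2}\prod_O\frac{e^{-\mathrm i\tilde\ell_i\theta_i}\cosh(\tilde\ell_i+\mathrm i\theta_i)}{\cosh\tilde\ell_i}\,dv.$$

For $\|v\|\le c_2n^{-1/4}$ with $c_2$ small, (6) gives $|\theta_i|\le1/2$. Expanding $\log\cosh$ on the complex unit disc shows that the integrand equals
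$$e^{-v'\Gamma v/2}\{1+O(\delta+n\|v\|^4)\}.$$
Under $N(0,\Gamma^{-1})$, the mean of $n\|v\|^4$ is at most $Cd^2/n\le C\delta$.

For any $v$, the squared modulus of the $i$th factor is $1-\sin^2\theta_i/\cosh^2\tilde\ell_i\le1-\frac12\sin^2\theta_i$. By (6), the modulus of the integrand is at most $e^{-cn\min\{1,\|v\|^2\}}$ for $\|v\|\le e^{2\sqrt n}$. Beyond that radius, use the factor $e^{-\eta^2\|v_{\mathrm c}\|^2/2}$. The integral of the modulus over $\|v\|>c_2n^{-1/4}$ is thus at most
$$(C/n)^{(d+1)/2}e^{-c\sqrt n}+(Ce^{2\sqrt n})^{d+1}e^{-cn}\le n^{-1}(\det\Gamma)^{-1/2},$$
because $d\le c_*\sqrt n$. The same bound holds for the tail of $e^{-v'\Gamma v/2}$. This proves (b).

The same estimates without tilting give $\sup q\le(C/n)^{(d+1)/2}$.

For (a), let $r=n\eta$, and note that $P\{\|\eta\zeta\|>r\}\le e^{-n}$. Suppose the noise has norm at most $r$ and changes membership in $E$. Then the perturbed point lies within $r$ of the boundary of the section $E_l$ of $E$ at its lattice coordinate $l$.

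Let $\mathbb B$ be the unit ball in the continuous coordinates. Surface area is monotone on convex sets. So the $r$-neighborhood of that boundary has volume at most
$$2r\operatorname{surf}(E_l+\mathbb B)\le2r\operatorname{vol}(E_l+2\mathbb B).$$
The sets $(l+[-1,1]^{d_0})\times(E_l+2\mathbb B)$ have disjoint interiors and lie in $E+[-2,2]^{d+1}$. Sum over $l$ and use the bound on $\sup q$. ■

**Lemma A.4.** *Almost surely, if the minimizers of $Q$ form a bounded set, then $\hat\beta_n=b_\omega$ for exactly one admissible label. This equality holds if and only if $u=\sum_{O_\omega}X_is_i$ lies in a $\mathcal G_\omega$-measurable convex set $A_\omega$.*

*Each $u\in A_\omega$ has the form $n\lambda_nz-\sum_Ba_iX_i$ with $z\in\partial\|b_\omega\|_1$ and $|a_i|\le1$. If $J=\emptyset$, then*
$$A_\omega=n\lambda_n\operatorname{sgn}b_\omega-\sum_BI_iX_i,$$
*where $I_i$ is the interval $\partial\rho(\epsilon_i)$ with one endpoint removed. Whether it is the upper or the lower endpoint depends only on $\mathbf X_B$.*

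PROOF. The lexicographically smallest minimizer is an extreme point of the set of minimizers. Since $Q$ is piecewise linear, this point lies on $d$ independent hyperplanes on which $Q$ has a kink. So it is some $b_\omega$.

The errors have densities. Hence, almost surely, no residual at $b_\omega$ outside $B$ equals $\pm\epsilon$, and no coordinate of $b_\omega$ outside $J$ is zero. The label is therefore unique. The directional derivative at $b_\omega$ is
$$Q'(b_\omega;v)=-u'v+\sum_B\rho'(\epsilon_i;-X_i'v)+n\lambda_n\Big(\sum_{j\in J}|v_j|+\sum_{j\notin J}v_j\operatorname{sgn}b_{\omega,j}\Big).$$
We have $\hat\beta_n=b_\omega$ exactly when this is nonnegative for all $v$ and positive for all lexicographically negative $v$. These conditions define an intersection of half-spaces in $u$. The stated form of $u$ expresses $0\in\partial Q(b_\omega)$.

If $J=\emptyset$, write $n\lambda_n\operatorname{sgn}b_\omega-u=\sum_Ba_iX_i$ and use the coordinates $x_i=-X_i'v$. The derivative becomes $\sum_B\{\rho'(\epsilon_i;x_i)-a_ix_i\}$. It is nonnegative exactly when every $a_i\in\partial\rho(\epsilon_i)$.

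Its zero set is then the cone generated by one coordinate ray for each $a_i$ that lies at an endpoint. This cone contains a lexicographically negative vector exactly when one of its generators is lexicographically negative. The two endpoints of an interval give opposite rays, so exactly one of them is excluded. ■

**Lemma A.5.** *Under Assumptions 2.1 and 2.2(a)–(b), equation (9) holds uniformly over the convex sets $E_\omega$, with a constant that depends only on $K$.*

PROOF. Let $\mathcal C_\omega=\{y:u\in A_\omega^\circ,\ |T_\omega(y)|\le C_2\sqrt L\}$, with $C_2$ large. We have $y'\Gamma_\omega^{-1}y=u'\Gamma_{XX}^{-1}u+T_\omega(y)^2$. On $G_\omega$, therefore, $\mathcal C_\omega$ lies in $\{\|y\|^2\le CnL\}$ and contains every $y$ with $u\in A_\omega$ and $\|y\|^2\le nL$.

On $G_\omega$ and given $\mathcal G_\omega$, the signs $s_i$ are independent with parameters $\ell(V_i'v_\omega|V_i)$, by (8). Let $q_\omega$ be the density from Lemma A.3. For $\mathcal G_\omega$-measurable functions $\psi_\omega(y)$, define
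$$M_1[\psi]=\sum_\omega E\big[1_{G_\omega}1\{y_\omega\in\mathcal C_\omega\}\psi_\omega(y_\omega)\big],\qquad M_2[\psi]=\sum_\omega E\Big[1_{G_\omega}\int_{\mathcal C_\omega}\psi_\omega q_\omega\,d\nu_\omega\Big].$$
On the event of Lemma A.2, $R\le L$ implies $O_*\subset\hat O$, and hence implies $G_{\hat\omega}$. Lemmas A.1, A.2 and A.4 thus give
$$M_1[1_E]=P\{\hat y\in E_{\hat\omega}\}+O(n^{-4}).$$

We next sum the errors in Lemma A.3(a). There are at most $4^dn^k/k!$ labels with $|B|=k$. We use the fact that a ball of radius $x$, in any dimension, has volume at most $e^{\pi x^2}$.

First, change variables from $U_B$ to $b_\omega$. On $G_\omega$ the relevant densities are at most $K$. The Jacobian is at most $(CL)^{k/2}$, by (5) and Hadamard's inequality. Since $\|b_\omega-\beta\|^2\le L/n$,
$$P(G_\omega)\le(L/n)^{k/2}e^{CL}.$$

Second, project $\mathcal C_\omega+[-2,2]^{d+1}$ onto the $k$ coordinates of $u$ outside $J$. By Lemma A.4, the projection lies in a translate of a sum of $2k$ segments, each of length at most $C\sqrt L$. Its volume is at most $\binom{2k}k(CL)^{k/2}$. The projection onto the other coordinates lies in a ball of radius $C\sqrt{nL}$. Hence
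$$\operatorname{vol}(\mathcal C_\omega+[-2,2]^{d+1})\le n^{(d+1)/2}(L/n)^{k/2}e^{CL}.$$

Combining these bounds, and using that $L/\sqrt n$ is small,
$$|M_1[1_E]-M_2[1_E]|\le(d+1)(4n)^de^{-n}+ne^{CL-\sqrt n}\sum_k\frac{L^k}{k!}\le n^{-4}.\tag{17}$$

The function $R_\omega(y)=n\|v_\omega\|^2+\|y\|^2/n$ has convex sublevel sets and is at most $\sqrt n$ on $\mathcal C_\omega$. Integrating (17) over its levels and applying Lemma A.1 gives
$$M_2[R_\omega^2]\le M_1[R_\omega^2]+2n^{-3}\le Cm^2.$$
By Lemma A.3(b), replacing $q_\omega$ in $M_2[1_E]$ by $\varphi_{\Gamma_\omega}(\cdot-\mu_\omega)$ costs at most
$$C\,M_2[(d+R_\omega)^2]/n\le Cm^2/n.$$

Finally, $|T_\omega(\mu_\omega)|\le\|\Gamma_\omega^{-1/2}\mu_\omega\|\le C\sqrt L$. For large $C_2$, the restriction on $T_\omega$ therefore removes a fraction at most $1/n$ of the Gaussian mass at each $u$. Dropping that restriction gives (9). ■

## References

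Bai, Y., H. Ho, G. A. Pouliot, and J. K. C. Shea (2019). Inference for support vector regression under ℓ₁ regularization. Working paper, October 8.

Bai, Y., H. Ho, G. A. Pouliot, and J. Shea (2021). Inference for support vector regression under ℓ₁ regularization. *AEA Papers and Proceedings* 111, 611–615.

Belloni, A., V. Chernozhukov, and K. Kato (2015). Uniform post-selection inference for least absolute deviation regression and other Z-estimation problems. *Biometrika* 102, 77–94.

Bradic, J. and M. Kolar (2017). Uniform inference for high-dimensional quantile regression: Linear functionals and regression rank scores. arXiv:1702.06209.

Canay, I. A., J. P. Romano, and A. M. Shaikh (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85, 1013–1030.

Cox, D. R. (1958). The regression analysis of binary sequences. *Journal of the Royal Statistical Society B* 20, 215–242.

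Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Annals of Mathematical Statistics* 25, 631–650.

De Angelis, D., P. Hall, and G. A. Young (1993). Analytical and bootstrap approximations to estimator distributions in L¹ regression. *Journal of the American Statistical Association* 88, 1310–1316.

Gutenbrunner, C. and J. Jurečková (1992). Regression rank scores and regression quantiles. *Annals of Statistics* 20, 305–330.

Gutenbrunner, C., J. Jurečková, R. Koenker, and S. Portnoy (1993). Tests of linear hypotheses based on regression rank scores. *Journal of Nonparametric Statistics* 2, 307–331.

Hall, P. and S. J. Sheather (1988). On the distribution of a studentized quantile. *Journal of the Royal Statistical Society B* 50, 381–391.

He, S. and H. Lam (2021). Higher-order coverage errors of batching methods via Edgeworth expansions on t-statistics. arXiv:2111.06859.

Horowitz, J. L. (1998). Bootstrap methods for median regression models. *Econometrica* 66, 1327–1351.

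Ibragimov, R. and U. K. Müller (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28, 453–468.

Jacobson, T., D. Ham, and B. Sherwood (2026). Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

Katsevich, A. (2025). Saddle point approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.

Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica* 46, 33–50.

Lee, J. D., D. L. Sun, Y. Sun, and J. E. Taylor (2016). Exact post-selection inference, with application to the lasso. *Annals of Statistics* 44, 907–927.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Portnoy, S. (2012). Nearly root-n approximation for regression quantile processes. *Annals of Statistics* 40, 1714–1736.

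Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, pp. 210–268. Cambridge University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Whang, Y.-J. (2006). Smoothed empirical likelihood methods for quantile regression models. *Econometric Theory* 22, 173–205.
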